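# Minimax Estimation of Average Treatment Effects in Many Small Strata with Unknown Treatment-Specific Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When additive errors follow one law within each treatment arm, non-Gaussian error shape can lower the efficiency bound for the average treatment effect (ATE). The existing bound fixes the dimension of the mean, so that residuals eventually reveal the errors. We ask how much of the gain survives when every stratum has its own two means and only a few units, so that the errors are not consistently estimable. We obtain the exact local asymptotic minimax risk under both treatment-specific and pooled error laws. It equals the risk of cellwise Pitman estimators plus a projection term, which is the price of not knowing the laws. The result requires finite variances, nonvanishing characteristic functions, and a positive fraction of cells with at least three units. One estimator, built from two families of polynomial identities for characteristic functions, attains the bound at every such law. In blocked experiments with a common non-Gaussian error density, ignorance of that density is free if and only if the blocks are balanced. If no cell has more than two units, no estimator improves uniformly on the worst-case risk of the stratified difference in means.

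## 1 Introduction

Kim (2026) studies the ATE under a finite-dimensional mean and additive errors that are independent of the covariates within each arm. The two error laws may be separate or pooled. In either case, part of the error variance $v$ in the efficiency bound is replaced by the inverse Fisher information $1/J$. The construction estimates error scores from residuals, which is possible because each fitted mean is eventually accurate.

Exact matching and fine blocking produce a different situation. If each stratum has its own treated and control means, the number of parameters is proportional to the sample size. A residual then differs from its error by a quantity that does not vanish. Yet the error laws are still shared by many strata. This paper determines what that sharing is worth.

There are three contributions. First, we characterize the first-order restrictions that a shared error law places on within-cell differences. Two families of polynomial identities generate all of them.

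Second, we derive the local asymptotic minimax risk over all estimators and construct one estimator that attains it. The usual score calculation can give too small a tangent space here. Our lower bound realizes the missing directions at nearby laws, obtained by adding a small amount of specially designed noise.

Third, we determine when error stability and pooling help. If the cells sharing a law have a common size $m$, then $1/J$ in Kim's bound is replaced by $m$ times the variance of the Pitman estimator. For unequal sizes this substitution can fail. In particular, the classical adaptivity of the two-sample shift problem (Stein, 1956) fails in unbalanced blocks for every non-Gaussian density covered by our conditions.

Section 2 reviews related work. Sections 3 and 4 give the bound and the estimator, and Section 5 treats blocked experiments. Proofs are in the Supplementary Material.

## 2 Existing approaches

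### 2.1 Error adaptation and many nuisance parameters

Adaptation to an unknown error law in fixed dimension goes back to Stein (1956) and Bickel (1982). Athey et al. (2023) and Kim (2026) develop treatment-effect versions. Bias corrections extend first-order inference to dimensions that grow more slowly than the sample size (Lin et al., 2024; Chang and Kuchibhotla, 2026).

In the proportional regime, Bean et al. (2013) optimize over M-estimators for Gaussian designs and known log-concave errors. Lei et al. (2018) prove asymptotic normality of M-estimates for a class of fixed designs, with ANOVA-type designs as a counterexample.

Many small strata form an incidental-parameter problem (Neyman and Scott, 1948). Chamberlain (1992) gives efficiency bounds for average coefficients under conditional mean restrictions. Angrist and Hahn (2004) and Zeng et al. (2024) study treatment effects with many covariate cells. These results do not give the minimax value of a shared but unknown error law, and to our knowledge it has not been determined.

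### 2.2 Equivariant estimation and repeated measurements

For a known error law, the best equivariant estimator of a cell mean is that of Pitman (1939), and it is minimax (Girshick and Savage, 1951). Its variance is studied by Kagan et al. (1965), Port and Stone (1974), and Kagan et al. (2014).

Kotlarski (1967) shows that differences among three independent variables identify their laws up to location when the characteristic functions do not vanish. Li and Vuong (1998) and Arellano and Bonhomme (2012) use related identities to recover latent distributions. We use them to form control variates.

Two further ideas are borrowed. Efficiency through many empirical characteristic function values is due to Feuerverger and McDunnough (1981). Chen and Santos (2018) develop the general link between overidentification and efficiency gains. The work specific to our problem is to prove that our list of restrictions is complete and that no estimator does better.

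## 3 Stratified model, tangent space, and efficiency bound

### 3.1 Causal target and outcome model

There are $n$ units in $k$ strata. Stratum $s$ has $m_{s0}\ge1$ controls and $m_{s1}\ge1$ treated units. We condition on strata and assignments, and assume

$$
Y_{sal}=\mu_{sa}+\varepsilon_{sal},\qquad \varepsilon_{sal}\sim F_a\ \text{independently},\qquad l=1,\dots,m_{sa}.
$$

The vector $\mu\in\mathbb R^{2k}$ is unrestricted. Each $F_a$ has mean zero and finite variance and is otherwise unknown. This is Kim's model with a saturated mean. Under consistency and conditional exchangeability, the ATE averaged over the observed strata is

$$
\Psi_n=\frac1n\sum_s(m_{s0}+m_{s1})(\mu_{s1}-\mu_{s0}).
$$

A *cell* is a pair $j=(s,a)$. It has size $m_j=m_{sa}$, outcome vector $Y_j$, and signed inverse propensity

$$
\omega_j=(2a-1)(m_{s0}+m_{s1})/m_{sa}.
$$

Its *type* is $\tau(j)=(m_j,\omega_j)$. The stratified difference in means is $\hat\Psi_{\rm str}=n^{-1}\sum_j\omega_j\sum_lY_{jl}$.

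A *class* is a set of types that share an error law. The treatment-specific model has two classes, one for each arm. The pooled model, in which $F_0=F_1$, has one. Definitions below are made within a class with law $F$, variance $v$, and characteristic function $\phi$. Bounds and estimator corrections are then summed over classes.

### 3.2 Regularity conditions

**(A1) Small cells.** The types form a fixed finite set. The number $N_\tau$ of cells of type $\tau$ satisfies $N_\tau/n\to\nu_\tau>0$. Write $M$ for the largest cell size.

**(A2) Triples.** Each class contains a type, denoted $*$, with $m_*\ge3$.

**(A3) Nonvanishing transform.** At the law where the bound is evaluated, $\phi$ has no real zero.

Condition (A3) holds for all infinitely divisible laws, including the $t_3$ law in Kim's simulations. It also holds for the skewed normal mixture used there, because one component of its characteristic function dominates the other in modulus.

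### 3.3 Information within one cell

For a cell of size $m$, put

$$
C_m=(\varepsilon_2-\varepsilon_1,\dots,\varepsilon_m-\varepsilon_1),\qquad X_m=\sum_{l=1}^m\varepsilon_l,\qquad S_m=\mathbb E(X_m\mid C_m),\qquad \kappa_m=\frac{\mathbb ES_m^2}{m}.
$$

We write $C_j,X_j,S_j$ for their values in cell $j$. The differences $C_j$ are observable. If $F$ is known, the Pitman estimator of $\mu_j$ is $\bar Y_j-S_j/m_j$, with variance $(v-\kappa_{m_j})/m_j$. The next lemma collects classical facts about this variance, from the sources in Section 2.2.

**Lemma 3.1.** *Let $F$ have a density and satisfy (A3). If $F$ is Gaussian, every $\kappa_m$ is zero. Otherwise*

$$
0=\kappa_1\le\kappa_2<\kappa_3<\cdots,\qquad \kappa_m\to v-1/J,
$$

*where $J\in(0,\infty]$ is the Fisher information for location. Moreover, $\kappa_2=0$ if and only if $F$ is symmetric.*

### 3.4 Restrictions across cells

Let $U_m=\{u\in\mathbb R^m:\sum_lu_l=0\}$. For $u\in U_{m_\tau}$ and a cell $j$ of type $\tau$,

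$$
\Phi_\tau(u)=\mathbb Ee^{\mathrm iu^\top Y_j}=\prod_l\phi(u_l)
$$

does not depend on $\mu$. Define

$$
T(x,y)=\Phi_*(x,y,-x-y,0,\dots,0),\qquad D(x)=T(x,0).
$$

With $s_l=u_1+\dots+u_l$ and $s_0=0$, substitution shows that every error law satisfies

$$
\Phi_\tau(u)\prod_{l=1}^{m_\tau}D(s_l)-\prod_{l=1}^{m_\tau}T(s_{l-1},u_l)=0, \tag{1}
$$

$$
T(x,y)\,T(x+y,z)\,D(y+z)-T(y,z)\,T(x,y+z)\,D(x+y)=0. \tag{2}
$$

Let $P$ be the left side of (1) or (2) at rational arguments, viewed as a polynomial in finitely many values $\Phi_\tau(u)$. Let $\mathcal X_P$ be the set of coordinates of the vectors $u$ that occur, and put $d_P=\prod_{x\in\mathcal X_P}D(x)$. This factor will clear denominators in Section 4.

List the real and imaginary parts of all products $d_PP$ as $Q_1,Q_2,\dots$. If $Q_p=\operatorname{Re}(d_PP)$, its linearization in cells of type $\tau$ is

$$
\xi_{p\tau}=\operatorname{Re}\Big[d_P\sum_u\frac{\partial P}{\partial\Phi_\tau(u)}\big\{e^{\mathrm iu^\top\varepsilon}-\Phi_\tau(u)\big\}\Big], \tag{3}
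$$

and likewise for imaginary parts. No derivative of $d_P$ appears, because $P=0$.

Let $\mathcal H$ consist of the families $t=(t_\tau)$ in which $t_\tau$ is a real, centered, square-integrable function of $C_{m_\tau}$. Its inner product is $\langle t,t'\rangle=\sum_\tau\nu_\tau\mathbb E(t_\tau t'_\tau)$. Put $h_p=(\xi_{p\tau}/\nu_\tau)_\tau\in\mathcal H$.

The *tangent space* $\mathcal T$ consists of those $t\in\mathcal H$ for which some function $\lambda:\mathbb R\to\mathbb C$ satisfies

$$
\mathbb E\big(t_\tau e^{\mathrm iu^\top\varepsilon}\big)=\Phi_\tau(u)\sum_l\lambda(u_l)\qquad\text{for all }\tau\text{ and }u\in U_{m_\tau}. \tag{4}
$$

Thus $\lambda$ represents a perturbation of $\log\phi$. For each centered $b\in L_2(F)$, the usual score

$$
t_\tau=\mathbb E\Big\{\sum_lb(\varepsilon_l)\ \Big|\ C_{m_\tau}\Big\} \tag{5}
$$

belongs to $\mathcal T$, with $\lambda(x)=\mathbb E\{b(\varepsilon)e^{\mathrm ix\varepsilon}\}/\phi(x)$. Section 5.2 shows that these scores need not be dense in $\mathcal T$.

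**Theorem 3.2 (Completeness of the restrictions).** *Under (A1)–(A3), $\mathcal T=\{h_1,h_2,\dots\}^\perp$. In particular, $\mathcal T$ is closed.*

### 3.5 Efficiency bound and comparison with the fixed-dimensional model

Let $\zeta=(\omega_\tau S_{m_\tau})_\tau\in\mathcal H$, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. Define

$$
\mathcal B_{\rm str}=v\sum_\tau\nu_\tau m_\tau\omega_\tau^2,\qquad \mathcal B_{\rm known}=\sum_\tau\nu_\tau m_\tau\omega_\tau^2(v-\kappa_{m_\tau}).
$$

These are the limiting scaled variances of the stratified difference and of the cellwise Pitman estimator. The latter is minimax when the laws are known. Their difference is $\|\zeta\|^2$. The bound for unknown laws is

$$
\boxed{\ \mathcal B=\mathcal B_{\rm known}+\|\Pi\zeta\|^2=\mathcal B_{\rm str}-\|\zeta-\Pi\zeta\|^2.\ } \tag{6}
$$

In risk statements, $F$ denotes the list of class laws. Write

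$$
\mathcal R_n(\tilde\Psi;F)=n\sup_\mu\mathbb E_{\mu,F}(\tilde\Psi-\Psi_n)^2.
$$

Let $\mathcal N_\delta(F)$ contain the lists of centered laws within quadratic Wasserstein distance $\delta$ of $F$ in each class.

**Theorem 3.3 (Local asymptotic minimax bound).** *Under (A1)–(A3), for every $\delta>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\Psi}\ \sup_{F'\in\mathcal N_\delta(F)}\mathcal R_n(\tilde\Psi;F')\ge\mathcal B(F),
$$

*where the infimum is over all estimators.*

As in Hájek (1972), the neighborhood is held fixed while $n\to\infty$. The laws used in the proof have finite Fisher information, so imposing that regularity does not lower the bound.

For nonnegative weights $c_m$, define the dispersion of the inverse propensities in a class by

$$
\operatorname{SS}(c_m)=\min_{\alpha\in\mathbb R}\sum_\tau\nu_\tau c_{m_\tau}(\omega_\tau-\alpha)^2.
$$

For a saturated mean, the regression part of Kim's bound is

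$$
\mathcal B_{\rm str}-(v-1/J)\operatorname{SS}(m). \tag{7}
$$

The other part is the variance of the conditional effect. It is absent here because we condition on the strata.

**Corollary 3.4 (The gain from a shared error law).** *Assume (A1)–(A3), let $F$ have a density, and let $G=\mathcal B_{\rm str}-\mathcal B$ for one class.*

*(a) For every integer $r\ge2$,*

$$
\kappa_r\operatorname{SS}\big(r\lfloor m/r\rfloor\big)\le G\le\operatorname{SS}(m\kappa_m).
$$

*(b) If all cells other than singletons have the same size, then $G=\operatorname{SS}(m\kappa_m)$.*

*(c) $G=0$ if and only if $\omega_\tau$ is constant over the types with $\kappa_{m_\tau}>0$.*

*(d) If the gain in (7) is positive, $G$ is strictly smaller. For fixed non-Gaussian $F$, the ratio of the two gains tends to one as the smallest cell size tends to infinity.*

By part (c), the treatment-specific model gives no gain when the propensity is constant. When propensities vary, only variation among sufficiently large cells is useful. A cell needs two units under asymmetric errors and three under symmetric non-Gaussian errors.

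## 4 Efficient estimation

Let $\hat\Phi_\tau(u)$ be the average of $e^{\mathrm iu^\top Y_j}$ over cells of type $\tau$. Put $q=\lceil\log n\rceil$. Let $\hat Q\in\mathbb R^q$ have entries $Q_p(\hat\Phi)$, each clipped to $[-n^{-1/4},n^{-1/4}]$. We use $\hat Q$ as a vector of control variates. The relevant scaled covariances are

$$
\Gamma_{pp'}=\sum_\tau\frac n{N_\tau}\mathbb E(\xi_{p\tau}\xi_{p'\tau}),\qquad \gamma_p=\sum_\tau\omega_\tau\mathbb E(\xi_{p\tau}X_{m_\tau}).
$$

To estimate $\Gamma$, substitute $\hat\Phi$ in (3) and replace expectations by averages within types. The resulting $\hat\Gamma$ is positive semidefinite.

The vector $\gamma$ involves the unobservable sums $X_j$. Triples nevertheless identify it. Define the Kotlarski-type moment

$$
K(x)=\mathbb E\big\{(\varepsilon_1-\varepsilon_3)e^{\mathrm ix(\varepsilon_1-\varepsilon_2)}\big\}=\mathbb E(\varepsilon e^{\mathrm ix\varepsilon})\,\phi(-x).
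$$

Then

$$
D(u_l)\,\mathbb E\big(\varepsilon_le^{\mathrm iu^\top\varepsilon}\big)=\Phi_\tau(u)K(u_l). \tag{8}
$$

Since $d_P$ contains each factor $D(u_l)$, equations (3) and (8) express $\gamma_p$ as a polynomial in the real and imaginary parts of $\Phi$ and $K$ that is linear in $K$. Obtain $\hat\gamma$ by substituting $\hat\Phi$ and the empirical version $\hat K$ from cells of type $*$.

The estimator and its variance estimate are

$$
\hat\beta=(\hat\Gamma+I/q)^{-1}\hat\gamma,\qquad \hat\Psi=\hat\Psi_{\rm str}-\sum_{\rm classes}\hat\beta^\top\hat Q,
$$

$$
\hat{\mathcal B}=\sum_{\rm classes}\Big(\hat v\sum_\tau\frac{N_\tau}nm_\tau\omega_\tau^2-\hat\beta^\top\hat\gamma\Big).
$$

Here $\hat v$ averages $(Y_{j1}-Y_{j2})^2/2$ over cells of type $*$. The construction requires neither a density estimate nor Fourier inversion.

**Theorem 4.1 (Attainment and asymptotic normality).** *Assume (A1) and (A2).*

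*(a) For every $\bar v<\infty$, uniformly over laws with variances at most $\bar v$,*

$$
\mathcal R_n(\hat\Psi;F)\le\mathcal B_{\rm str}(F)+o(1).
$$

*(b) At every $F$ satisfying (A3),*

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{F'\in\mathcal N_\delta(F)}\mathcal R_n(\hat\Psi;F')=\mathcal B(F).
$$

*(c) At every such $F$, uniformly in $\mu$,*

$$
\hat\Psi-\Psi_n=\frac1n\sum_j\big\{\omega_j(X_j-S_j)+(\Pi\zeta)_{\tau(j)}(C_j)\big\}+o_p(n^{-1/2}).
$$

*Moreover, $\sqrt n(\hat\Psi-\Psi_n)\Rightarrow N(0,\mathcal B)$ and $\hat{\mathcal B}\to\mathcal B$ in probability.*

If the errors have densities, then $\mathcal B>0$, and part (c) justifies Wald intervals.

Some condition like (A2) is needed. Pairs are useful under a known asymmetric law, but their differences do not reveal the direction of its asymmetry. Let $\check F$ denote the laws of the negated errors.

**Proposition 4.2 (Pairs alone do not suffice).** *If every cell has at most two units, then for every $n$, every $F$, and every estimator $\tilde\Psi$,*

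$$
\tfrac12\big\{\mathcal R_n(\tilde\Psi;F)+\mathcal R_n(\tilde\Psi;\check F)\big\}\ge\mathcal R_n(\hat\Psi_{\rm str};F)=\mathcal R_n(\hat\Psi_{\rm str};\check F).
$$

## 5 Illustration: pooling in blocked experiments

### 5.1 Balance and adaptivity

Suppose every stratum has $m_0$ controls and $m_1$ treated units, and put $\pi_a=m_a/(m_0+m_1)$. With a fixed number of large blocks, pooling lowers the bound from $v/(\pi_0\pi_1)$ to $1/(J\pi_0\pi_1)$. That conclusion holds at every allocation ratio, whether or not the density is known. Small blocks behave differently.

**Corollary 5.1.** *In the pooled model, let $\max(m_0,m_1)\ge3$, and let $F$ have a non-Gaussian density and satisfy (A3).*

*(a) If $m_0=m_1=m$, then $\mathcal B=\mathcal B_{\rm known}=4(v-\kappa_m)$.*

*(b) If $m_0\ne m_1$, then*

$$
\mathcal B-\mathcal B_{\rm known}\ge\frac{(\kappa_{m_1}-\kappa_{m_0})^2}{\pi_0\kappa_{m_0}+\pi_1\kappa_{m_1}}>0.
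$$

*(c) Pooling gives no improvement over the stratified difference if and only if $\min(m_0,m_1)=1$, or $\min(m_0,m_1)=2$ and $F$ is symmetric.*

In balanced blocks, an error in the estimated Pitman correction has the same expectation in both arms and cancels. In unbalanced blocks the two corrections are different functionals of $F$, and their difference must be estimated.

### 5.2 Two error laws

**Log-exponential errors.** Let $\varepsilon$ be the centered logarithm of a unit exponential variable, so that $v=\pi^2/6$ and $J=1$. The sum $\sum_le^{\varepsilon_l}$ is independent of $C_m$, which gives

$$
v-\kappa_m=m\sum_{r\ge m}r^{-2}.
$$

For blocks with three units per arm, the treatment-specific bound is $6.58$ and the pooled bound is $4.74$. The fixed-dimensional pooled bound is $4$. Blocks of six therefore retain about 71% of the pooling gain.

**Exponential errors.** Let $\varepsilon+1$ be unit exponential. The $m-1$ distances $E_l$ from the other observations to the cell minimum are independent unit exponentials, independent of that minimum. Hence $S_m=\sum_l(E_l-1)$, and every score (5) is additive in the $E_l$.

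Contaminating $F$ at the point $-1-c$, for $c>0$, gives

$$
t^{(c)}_m=m\big\{e^{(m-1)c}\,\mathbf 1(\min\nolimits_lE_l>c)-1\big\}.
$$

This family satisfies (4) with $\lambda(x)=e^{-\mathrm ix(1+c)}/\phi(x)-1$. It is not additive for $m\ge3$, so $\mathcal T$ is strictly larger than the closure of the scores (5).

Also, $\mathbb ES_m^2=m-1$ and $\mathbb E(S_mt_m^{(c)})=cm(m-1)$. Write $S=(S_{m_\tau})_\tau$. In pooled blocks with $2\le m_0<m_1$, no vector $\zeta-\alpha S$ is orthogonal to both $S$ and $t^{(c)}$. The upper bound in Corollary 3.4(a) is then strict.

## 6 Discussion

Equation (6) separates two costs of fine stratification. Small cells replace inverse Fisher information by scaled Pitman variances. Unknown error laws add the projection term $\|\Pi\zeta\|^2$. The second cost depends on how the inverse propensities are distributed across cell sizes, a feature that plays no role in the fixed-dimensional bound.

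The gain relies on error stability. If error laws vary across strata, the correction can be biased, while the stratified difference remains unbiased. The bound also treats the cell means as unrestricted, so further structure across strata may lower it.

Our results are first-order and theoretical, and we have not studied finite-sample choices of frequencies. When $\phi$ has zeros, Theorem 4.1(a) still applies, but we do not determine the minimax constant.

## Supplementary Material

The forms $u^\top\varepsilon$ with $u\in U_m$ are exactly the linear forms in $C_m$. By uniqueness of Fourier transforms, the values $\mathbb E(Ve^{\mathrm iu^\top\varepsilon})$, $u\in U_m$, therefore determine $\mathbb E(V\mid C_m)$ for integrable $V$. We use this repeatedly.

### S1 Proof of Theorem 3.2

For $t\in\mathcal H$, define

$$
R_\tau(u)=\frac{\mathbb E(t_\tau e^{\mathrm iu^\top\varepsilon})}{\Phi_\tau(u)},\qquad \Lambda(x,y)=R_*(x,y,-x-y,0,\dots,0),
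$$

and put $c(x,y)=\Lambda(x,y)-\Lambda(x+y,0)$. These functions are $C^1$, because $t_\tau\varepsilon_l$ is integrable and $\phi$ does not vanish.

By (3), $\langle h_p,t\rangle$ is the real or imaginary part of $d_P$ times the derivative of $P$ in the direction $(\Phi_\tau R_\tau)_\tau$. Here $d_P>0$, and $P$ is a difference of two monomials with the same nonzero value. Its derivative vanishes exactly when their logarithmic derivatives agree. Thus $t$ is orthogonal to every $h_p$ if and only if

$$
R_\tau(u)=\sum_lc(s_{l-1},u_l), \tag{9}
$$

$$
c(x,y)+c(x+y,z)=c(y,z)+c(x,y+z). \tag{10}
$$

Continuity extends these equations from rational to real arguments.

If (4) holds, then $u=0$ gives $\lambda(0)=0$, and

$$
c(x,y)=\lambda(x)+\lambda(y)-\lambda(x+y). \tag{11}
$$

Equations (9) and (10) follow.

Conversely, assume (9) and (10), and define

$$
\lambda(x)=-\int_0^x\partial_2c(s,0)\,ds. \tag{12}
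$$

Differentiating (10) in $z$ at zero gives $\partial_2c(x,y)=\lambda'(y)-\lambda'(x+y)$. Since $c(x,0)=0$, integration yields (11). The sum in (9) now telescopes to $\sum_l\lambda(u_l)$, which is (4). $\square$

For later use, the version (12) satisfies $\lambda(0)=\lambda'(0)=0$; for the derivative, put $x=y=0$ in the differentiated equation. Since $t$ is real, it also satisfies $\lambda(-x)=\overline{\lambda(x)}$.

### S2 Realizing a tangent direction

**Lemma S1.** *Let $t\in\mathcal T$, with $\lambda$ as in (12), and let $\eta>0$. There are real square-integrable variables $Z,H$ such that*

$$
\mathbb EZ=\mathbb EH=\mathbb E(HZ)=0,\qquad \mathbb EZ^2\le2\eta,
$$

$$
\mathbb E(He^{\mathrm ixZ})=\lambda(x)\,\mathbb Ee^{\mathrm ixZ}\quad\text{for all }x.
$$

*Proof.* Let $Z_0$ have density proportional to $(\sin z/z)^4$, rescaled to have variance $\eta$. It has finite Fisher information and a compactly supported characteristic function. Choose a real even $\chi\in C_c^\infty$ equal to one on that support.

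Let $\mathbb A$ be the algebra of Fourier transforms of $L_1(\mathbb R)$ functions. It contains $C_c^1$ and is closed under multiplication by transforms of finite measures. Wiener's lemma states that if an element of $\mathbb A$ has no zero on a compact set, its reciprocal agrees there with an element of $\mathbb A$ (Katznelson, 2004).

Write $\Lambda=\dot T/T$. At $(x,0)$, each of $T$, $\dot T$, and their first partial derivatives has the form $\mathbb E\{Ve^{\mathrm ix(\varepsilon_1-\varepsilon_3)}\}$ with $V$ integrable. Therefore

$$
\lambda'(x)=\partial_1\Lambda(x,0)-\partial_2\Lambda(x,0)
$$

is the transform of a finite measure divided by $D(x)^2$. On the support of $\chi$, the function $D^2$ is nonzero and agrees with an element of $\mathbb A$. Wiener's lemma gives $\chi\lambda'\in\mathbb A$.

Since $\chi\lambda$ and $\chi'\lambda$ are in $C_c^1$, both $\chi\lambda$ and its derivative belong to $\mathbb A$. Consequently,

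$$
\chi(x)\lambda(x)=\int e^{\mathrm ixz}\ell(z)\,dz,\qquad \int(1+|z|)|\ell(z)|\,dz<\infty.
$$

The properties of $\lambda$ at the end of S1 show that $\ell$ is real and that $\int\ell=\int z\ell=0$.

Independently of $Z_0$, let $\{z_r\}$ be a Poisson process with finite intensity $\varrho(z)=c_0|\ell(z)|/(1+|z|)$, where $c_0>0$. Set

$$
Z=Z_0+\sum_rz_r-\int z\varrho(z)\,dz,\qquad H=\sum_r\frac{\ell(z_r)}{\varrho(z_r)}.
$$

Then $\mathbb EH=\int\ell=0$ and $\mathbb E(HZ)=\int z\ell=0$. Furthermore,

$$
\operatorname{Var}H=c_0^{-1}\int(1+|z|)|\ell|<\infty,\qquad \operatorname{Var}Z\le\eta+c_0\int|z||\ell|.
$$

The last expression is at most $2\eta$ for small $c_0$. Conditioning on the number of Poisson points gives

$$
\mathbb E(He^{\mathrm ixZ})=\Big\{\int e^{\mathrm ixz}\ell(z)\,dz\Big\}\mathbb Ee^{\mathrm ixZ}=\chi(x)\lambda(x)\,\mathbb Ee^{\mathrm ixZ}.
$$

Finally, $\chi(x)=1$ wherever $\mathbb Ee^{\mathrm ixZ}\ne0$. $\square$

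### S3 Proofs of Theorem 3.3 and Proposition 4.2

Let $L=\sum_j\omega_jX_j$, and let $C$ collect all within-cell differences. The following is the classical flat-prior argument.

**Lemma S2.** *For any joint law of the errors with finite second moments, and any estimator,*

$$
n^2\sup_\mu\mathbb E(\tilde\Psi-\Psi_n)^2\ge\mathbb E\operatorname{Var}(L\mid C).
$$

*Proof.* The data are equivalent to $C$ and the vector $\bar Y$ of cell averages. Since $n\Psi_n=n\hat\Psi_{\rm str}-L$, estimating $n\Psi_n$ is equivalent to predicting $L$.

Give $\mu$ the uniform prior on $[-R,R]^{2k}$, and let $\Omega_A=\{\max_j|\bar\varepsilon_j|\le A\}$ for $A<R$. Given errors in $\Omega_A$, the vector $\bar Y$ has constant density $(2R)^{-2k}$ on $[-R+A,R-A]^{2k}$. The Bayes risk is therefore at least

$$
(1-A/R)^{2k}\inf_h\mathbb E\big[\mathbf 1_{\Omega_A}\{L-h(C)\}^2\big].
$$

The infimum is the expectation of

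$$
\mathbb E(L^2\mathbf 1_{\Omega_A}\mid C)-\frac{\{\mathbb E(L\mathbf 1_{\Omega_A}\mid C)\}^2}{\mathbb P(\Omega_A\mid C)},
$$

with $0/0=0$. This nonnegative variable converges almost surely to $\operatorname{Var}(L\mid C)$ as $A\to\infty$. Let $R\to\infty$ and apply Fatou's lemma. $\square$

*Proof of Theorem 3.3.* We put independent priors on the class laws. The conditional variances in Lemma S2 then add, so it suffices to treat one class.

**Step 1: a bound at a nearby law.** Fix a centered law $\tilde F$ at distance less than $\delta$ from $F$. Take $b\in C_c^\infty$ with $\int b\,d\tilde F=\int xb\,d\tilde F=0$. For sufficiently small $\theta_0$, the centered laws

$$
dF_\theta=(1+\theta b)\,d\tilde F,\qquad |\theta|\le\theta_0,
$$

lie in $\mathcal N_\delta(F)$. The likelihood ratio of $C_j$ is $\mathbb E_{\tilde F}[\prod_l\{1+\theta b(\varepsilon_l)\}\mid C_j]$. It is a polynomial in $\theta$ with bounded coefficients and is bounded away from zero. Denote its score by $t_{j,\theta}$.

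We use a van Trees argument (Gill and Levit, 1995). Give $\theta$ a $C^1$ prior density $w$ that vanishes at $\pm\theta_0$ and has finite Fisher information $I_w$. Put

$$
\Sigma=\frac{w'(\theta)}{w(\theta)}+\sum_jt_{j,\theta},\qquad L^\circ=L-\mathbb E(L\mid C,\theta).
$$

Integration in $\theta$ gives $\mathbb E(\Sigma\mid C)=0$. Also, $L^\circ$ is orthogonal to functions of $(C,\theta)$. Expanding $\mathbb E\{L-\mathbb E(L\mid C)-L^\circ-\Sigma\}^2\ge0$ yields

$$
\mathbb E\operatorname{Var}(L\mid C)\ge\mathbb E(L^\circ)^2+2\mathbb E(L\Sigma)-\mathbb E\Sigma^2.
$$

Given $\theta$, the cells are independent and $X_j,t_{j,\theta}$ are centered. The right side therefore equals

$$
\int\sum_j\Big\{\omega_j^2\,\mathbb E_\theta\operatorname{Var}_\theta(X_j\mid C_j)+2\omega_j\mathbb E_\theta(X_jt_{j,\theta})-\mathbb E_\theta t_{j,\theta}^2\Big\}w(\theta)\,d\theta-I_w.
$$

Each summand is continuous at $\theta=0$. For its first term, use $\mathbb E_\theta\operatorname{Var}_\theta(X\mid C)=\min_h\mathbb E_\theta\{X-h(C)\}^2$ and uniform convergence of the likelihood ratios to one. For the others, use dominated convergence.

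Apply Lemma S2 to the mixture over $\theta$, divide by $n$, and let first $n\to\infty$ and then $\theta_0\downarrow0$. The limit inferior in the theorem is at least

$$
\sum_\tau\nu_\tau\Big\{\omega_\tau^2\,\mathbb E\operatorname{Var}(\tilde X\mid\tilde C)+2\omega_\tau\mathbb E(\tilde X\tilde t_\tau)-\mathbb E\tilde t_\tau^2\Big\}. \tag{13}
$$

Here tildes refer to a cell of size $m_\tau$ drawn from $\tilde F$, and $\tilde t_\tau=\mathbb E\{\sum_lb(\tilde\varepsilon_l)\mid\tilde C\}$.

Expression (13) is continuous in $b\in L_2(\tilde F)$. A dense linear subspace meets a closed subspace of finite codimension in a dense subset of the latter. Hence the bound holds for every $b\in L_2(\tilde F)$ satisfying the two constraints.

**Step 2: choice of the law and score.** Apply Lemma S1 to $t=\Pi\zeta$, with $2\eta<\delta^2$. Let $\tilde F$ be the law of $\tilde\varepsilon=\varepsilon+Z$, where $(Z,H)$ is independent of $\varepsilon\sim F$. The function $b(\tilde\varepsilon)=\mathbb E(H\mid\tilde\varepsilon)$ satisfies both constraints.

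Use independent copies of this coupling within a cell. For $u\in U_{m_\tau}$, Lemma S1 and (4) give

$$
\mathbb E\Big\{\sum_lb(\tilde\varepsilon_l)e^{\mathrm iu^\top\tilde\varepsilon}\Big\}=\mathbb E\big(e^{\mathrm iu^\top\tilde\varepsilon}\big)\sum_l\lambda(u_l)=\mathbb E\big\{t_\tau(C_{m_\tau})e^{\mathrm iu^\top\tilde\varepsilon}\big\}.
$$

Thus $\tilde t_\tau=\mathbb E\{t_\tau(C_{m_\tau})\mid\tilde C\}$. For every bounded Lipschitz function $g$, it follows that

$$
\|\tilde t_\tau-t_\tau\|_2\le\|g(\tilde C)-t_\tau\|_2\le\|g(C_{m_\tau})-t_\tau\|_2+O_g(\sqrt\eta).
$$

Such functions are dense, so $\|\tilde t_\tau-t_\tau\|_2\to0$ as $\eta\downarrow0$. Also $\|\tilde X-X_{m_\tau}\|_2\to0$. Conditioning further on the noise variables gives

$$
\mathbb E\operatorname{Var}(\tilde X\mid\tilde C)\ge\mathbb E\operatorname{Var}(X_{m_\tau}\mid C_{m_\tau})=m_\tau(v-\kappa_{m_\tau}).
$$

The limit inferior of (13) as $\eta\downarrow0$ is therefore at least

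$$
\mathcal B_{\rm known}+2\langle\zeta,t\rangle-\|t\|^2=\mathcal B.\qquad\square
$$

*Proof of Proposition 4.2.* Take the equal mixture of the joint error laws under $F$ and $\check F$. Map each pair $(\varepsilon_1,\varepsilon_2)$ to $(-\varepsilon_2,-\varepsilon_1)$, and negate each singleton. This preserves the mixture and $C$, and negates $L$. Hence $\mathbb E(L\mid C)=0$. By Lemma S2, the average of the two risks is at least $\mathbb EL^2/n=\mathcal R_n(\hat\Psi_{\rm str};F)$. $\square$

### S4 Proof of Theorem 4.1

The error $\hat\Psi-\Psi_n$ does not depend on $\mu$. We show that each class contributes a centered linear term and a remainder that is $o(n^{-1/2})$ in $L_2$. The classes are independent, so it suffices to treat one. Constants below depend only on the design sequence and $\bar v$.

**Step 1: linearization.** The number of variables, degree, and coefficients of each $Q_p$ are bounded in terms of $M$. Each coordinate of $\hat\Phi-\Phi$ is bounded and has $L_4$ norm $O(n^{-1/2})$. Since $Q_p(\Phi)=0$, Taylor expansion has remainder $O(n^{-1})$ in $L_2$. Clipping changes a number $x$ by at most $n^{1/4}x^2$. Therefore, uniformly in $p$,

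$$
\Big\|\hat Q_p-\sum_j\frac{\xi_{p\tau(j)}(C_j)}{N_{\tau(j)}}\Big\|_2=O(n^{-3/4}). \tag{14}
$$

Each entry of $\hat\Gamma-\Gamma$ has $L_2$ norm $O(n^{-1/2})$. The same holds for $\hat\gamma-\gamma$, because $\hat\gamma$ is linear in $\hat K$ with bounded polynomial coefficients and $\mathbb E|\hat K(x)-K(x)|^2\le2v/N_*$. Identity (8) holds without (A3), so these bounds are uniform over laws with $v\le\bar v$.

Let $\beta=(\Gamma+I/q)^{-1}\gamma$. Its Euclidean norm is $O(q^{3/2})$. The identity

$$
\hat\beta-\beta=(\hat\Gamma+I/q)^{-1}\{\hat\gamma-\gamma-(\hat\Gamma-\Gamma)\beta\}
$$

shows that $|\hat\beta-\beta|$ has $L_2$ norm $O(q^{7/2}n^{-1/2})$. Since $|\hat Q|\le q^{1/2}n^{-1/4}$, equation (14) shows that the class contribution to the error is

$$
\sum_j\Big\{\frac{\omega_jX_j}n-\sum_{p\le q}\frac{\beta_p\xi_{p\tau(j)}(C_j)}{N_{\tau(j)}}\Big\}+O_{L_2}(q^4n^{-3/4}). \tag{15}
$$

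**Step 2: risk.** The variance of the sum in (15), multiplied by $n$, is $V_n(\beta;F)$, where

$$
V_n(\alpha;F)=v\sum_\tau\frac{N_\tau}nm_\tau\omega_\tau^2-2\alpha^\top\gamma+\alpha^\top\Gamma\alpha.
$$

The vector $\beta$ minimizes $V_n(\alpha;F)+|\alpha|^2/q$. Hence, for each fixed finitely supported $\alpha$ and all large $n$,

$$
V_n(\beta;F)\le V_n(\beta;F)+|\beta|^2/q\le V_n(\alpha;F)+|\alpha|^2/q. \tag{16}
$$

Taking $\alpha=0$ proves (a).

For fixed $\alpha$, the function $V_n(\alpha;F)$ converges, uniformly over $v\le\bar v$, to

$$
V(\alpha;F)=\mathcal B_{\rm known}+\Big\|\zeta-\sum_p\alpha_ph_p\Big\|^2.
$$

By the formula for $V_n$, this limit is a polynomial in $v$ and the real and imaginary parts of finitely many values of $\Phi$ and $K$. It is therefore continuous in $F$ for the Wasserstein distance. Under (A3), Theorem 3.2 shows that the $h_p$ span a dense subspace of $\mathcal T^\perp$. Thus $\inf_\alpha V(\alpha;F)=\mathcal B(F)$.

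Choose $\alpha$ nearly attaining this infimum, and apply (16) throughout $\mathcal N_\delta(F)$. Letting $n\to\infty$ and then $\delta\downarrow0$ gives the upper bound in (b). Theorem 3.3 gives the lower bound.

**Step 3: limit distribution.** Fix $F$ satisfying (A3), and put $h^{(n)}=\sum_p\beta_ph_p\in\mathcal T^\perp$. We have

$$
\beta^\top\Gamma\beta=\{1+o(1)\}\|h^{(n)}\|^2,\qquad \beta^\top\gamma=\langle h^{(n)},\zeta\rangle.
$$

Equation (16) with $\alpha=0$ then shows that $\|h^{(n)}\|$ is bounded. It follows that

$$
V_n(\beta;F)=\mathcal B+\|h^{(n)}-(\zeta-\Pi\zeta)\|^2+o(1).
$$

By Step 2, the left side has limit superior at most $\mathcal B$. Hence $h^{(n)}\to\zeta-\Pi\zeta$, and (15) gives the stated expansion. The central limit theorem applies within each of the finitely many types.

The middle expression in (16) also converges to $\mathcal B$, and it equals $V_n(0;F)-\beta^\top\gamma$. Step 1 gives $\hat\beta^\top\hat\gamma-\beta^\top\gamma=o_p(1)$, and $\hat v\to v$ by the law of large numbers. Thus $\hat{\mathcal B}$ is consistent. $\square$

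### S5 Proofs of Lemma 3.1, equation (7), and the corollaries

*Proof of Lemma 3.1.* We have

$$
\mathbb E(X_me^{\mathrm iu^\top\varepsilon})=-\mathrm i\prod_l\phi(u_l)\sum_l\frac{\phi'(u_l)}{\phi(u_l)}.
$$

Thus $\kappa_m=0$ exactly when the last sum vanishes on $U_m$. For $m=2$, this says that $\phi'/\phi$ is odd, which is equivalent to symmetry. For $m\ge3$, it says that the continuous function $\phi'/\phi$ is additive. It is then linear, which characterizes Gaussian laws.

For monotonicity, let $W=X_m-S_m$. In a sample of size $m+1$, let $\bar W$ be $1/m$ times the sum of the $m+1$ leave-one-out copies of $W$. It equals $X_{m+1}$ minus a function of $C_{m+1}$. If each order-$d$ Hoeffding component of $W$ has variance $\sigma_d^2$, then

$$
(m+1)(v-\kappa_{m+1})\le\mathbb E\bar W^2=\frac{m+1}m\sum_{d=1}^m\binom md\frac{m+1-d}m\sigma_d^2\le(m+1)(v-\kappa_m).
$$

Equality forces $W$ to be additive, so that $S_m=\sum_lb(\varepsilon_l)$ for a centered $b$.

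Let $A$ be the set where the density is positive. Since $S_m$ is translation invariant, for each $s$ we have $\sum_l\{b(x_l+s)-b(x_l)\}=0$ almost everywhere on $\{A\cap(A-s)\}^m$. Hence $b(x+s)=b(x)$ almost everywhere on $A\cap(A-s)$. By Fubini's theorem, $b$ is almost everywhere constant on $A$, and so is zero. Therefore $\kappa_m=\kappa_{m+1}$ only if both vanish.

Finally, Port and Stone (1974) prove that $m$ times the Pitman variance converges to $1/J$ whenever $F$ has a finite absolute moment of some positive order. $\square$

*Derivation of (7).* Let a class contain a fraction $\pi$ of the units, with cell shares $r$ within the class. For cell indicators, Kim's efficient score has information matrix

$$
\pi\big[J\{\operatorname{diag}(r)-rr^\top\}+rr^\top/v\big].
$$

Its inverse is $\pi^{-1}[J^{-1}\{\operatorname{diag}(1/r)-\mathbf 1\mathbf 1^\top\}+v\mathbf 1\mathbf 1^\top]$. Evaluating this quadratic form at the ATE gradient $(\pi r_j\omega_j)_j$ gives (7).

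*Proof of Corollary 3.4.* By (6), $G=\min_{t\in\mathcal T}\|\zeta-t\|^2$. Taking $b(x)=x$ in (5) shows that $S=(S_{m_\tau})_\tau\in\mathcal T$. Minimizing over its multiples gives the upper bound in (a).

For the lower bound, we may assume $\kappa_r>0$. Fix $t\in\mathcal T$. In a cell of size $m$, choose $\lfloor m/r\rfloor$ disjoint groups of size $r$, and let $S_r^{(e)}$ be the copy of $S_r$ from group $e$. These copies are independent centered functions of $C_m$, and

$$
\mathbb E(S_mS_r^{(e)})=\mathbb E(X_mS_r^{(e)})=\mathbb E(S_r^{(e)})^2=r\kappa_r.
$$

Apply (4) with $u$ supported on one group. It shows that the conditional expectation of $t_\tau$ given that group's differences is the same function for all groups and types. Hence $\mathbb E(t_\tau S_r^{(e)})=\alpha r\kappa_r$ for a single number $\alpha$. Bessel's inequality gives

$$
\mathbb E(\omega_\tau S_{m_\tau}-t_\tau)^2\ge\lfloor m_\tau/r\rfloor\,r\kappa_r(\omega_\tau-\alpha)^2.
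$$

Summing with weights $\nu_\tau$ proves (a).

For (b), take $r$ to be the common size. Part (c) is immediate for Gaussian $F$. Otherwise, use both bounds in (a), with $r$ the smallest integer such that $\kappa_r>0$.

For (d), let $m_-$ be the smallest cell size. Part (a) gives

$$
(1-r/m_-)\kappa_r\operatorname{SS}(m)\le G\le\kappa_M\operatorname{SS}(m).
$$

Lemma 3.1 gives $\kappa_M<v-1/J$. For the limit, let $m_-\to\infty$ and then $r\to\infty$. $\square$

*Proof of Corollary 5.1.* There are two types, with $\nu_a=1/(m_0+m_1)$ and $\omega_a=(2a-1)/\pi_a$. Part (a) follows from Corollary 3.4(b). For (b), use $\|\Pi\zeta\|^2\ge\langle\zeta,S\rangle^2/\|S\|^2$, where

$$
\langle\zeta,S\rangle=\kappa_{m_1}-\kappa_{m_0},\qquad \|S\|^2=\pi_0\kappa_{m_0}+\pi_1\kappa_{m_1}.
$$

The numerator is nonzero by Lemma 3.1. Since $\omega_0\ne\omega_1$, Corollary 3.4(c) gives $G=0$ exactly when $\kappa_{\min(m_0,m_1)}=0$. Lemma 3.1 turns this into (c). $\square$
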